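# Sharp Efficiency Bounds for the Slopes of Multivariate Regression S-Estimators

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how inefficient S-estimators of multivariate regression slopes can be relative to least squares. The model has an intercept and $q$ responses. The errors are independent of the predictors and have finite second moments and a unique, nondegenerate S-functional, but they need not be symmetric, unimodal or continuous. For Tukey's biweight with breakdown point $b\le 1/2$ and $q\ge3$, every linear combination of the slopes has asymptotic relative efficiency at least $(1-b)^2$. This constant is sharp, and no other smooth, eventually constant $\rho$-function guarantees more. Measured by generalized variance, the least efficiency of the same estimator is exactly $[1-4\{(1-b)^{-1/3}-1\}/q]^2$, which tends to one as $q$ grows. The first bound fails for $q=2$, and for $q=1$ and $b=1/2$ the infimum is zero.

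*Key words and phrases:* Asymptotic relative efficiency, breakdown point, Hodges–Lehmann bound, Tukey's biweight.

## 1. Introduction

Suppose that a $q$-variate response follows the model $\mathbf y=\boldsymbol\beta_0+\Gamma^\top\mathbf u+\boldsymbol\epsilon$, where $\mathbf u$ holds $p-1\ge1$ random predictors and the error $\boldsymbol\epsilon$ is independent of $\mathbf u$, with distribution $F$. We observe $n$ independent copies of $(\mathbf u,\mathbf y)$. The slope matrix $\Gamma$ has the same meaning whatever the shape of $F$. A robust estimator of $\Gamma$ can therefore be compared with least squares (LS) at skewed, multimodal or discrete errors, and under any pattern of vertical outliers.

S-estimators go back to Rousseeuw and Yohai (1984) for one response, and to Davies (1987) and Lopuhaä (1989) for location and scatter. Bilodeau and Duchesne (2000) and Van Aelst and Willems (2005) developed them for several responses. The latter authors computed the efficiency of the biweight S-estimator relative to LS at the normal and at two Student distributions, and found that it rises quickly with $q$. At the normal distribution this effect is well documented (Rocke (1996), Maronna and Yohai (2017), Lopuhaä (2024)). It contrasts with the limit of 33% for one response and 50% breakdown point (Hössjer (1992)). Asymptotic normality outside elliptical models was established by Lopuhaä, Gares and Ruiz-Gazen (2023). We know of no lower bound on the efficiency that holds over all error distributions.

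For other procedures such bounds are classical. Hodges and Lehmann (1956) obtained 0.864 for Wilcoxon scores, and Chernoff and Savage (1958) obtained 1 for normal scores. The closest analogue of our first result is the bound $(1-2b)^2$ for the univariate $b$-trimmed mean (Bickel (1965), Bickel and Lehmann (1975)), which vanishes at breakdown point one half. Higher dimensions have usually made matters worse. Coordinatewise rank estimators can have efficiency arbitrarily close to zero when $q\ge3$ (Bickel (1964)). The multivariate bounds of Hallin and Paindaveine (2002) and Deb, Bhattacharya and Sen (2021) use structure such as ellipticity or independent components.

We show that for S-estimators the dimension helps. From three responses on, the biweight estimator with breakdown point $b\le1/2$ has efficiency at least $(1-b)^2$ for every linear combination of slopes. The only conditions on $F$ are finite second moments and a unique, nondegenerate S-functional. No other S-estimator with this breakdown point guarantees more, and an MM-step does not help. We also find the exact minimum of the efficiency in terms of generalized variance. It is $1-O(1/q)$, so in this sense the high efficiency that Van Aelst and Willems (2005) observed for large $q$ holds uniformly over these error distributions.

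Section 2 contains the definitions and the limit distribution of the slopes. The bounds are stated in Section 3. Section 4 gives a least favorable distribution and the counterexamples for $q\le2$, and Section 5 has some remarks. All proofs are in the Appendix.

## 2. Definitions and Asymptotic Distribution

We use the class of $\rho$-functions of Van Aelst and Willems (2005), rescaled in a way that does not affect the regression estimate. Thus $\rho$ is even, twice continuously differentiable and strictly increasing on $[0,1]$, with $\rho(0)=0$ and $\rho=1$ on $[1,\infty)$. Put $K(\mathbf r)=1-\rho(\|\mathbf r\|)$. Tukey's biweight corresponds to
$$K(\mathbf r)=(1-\|\mathbf r\|^2)_+^3 .$$

Throughout, $0<b\le1/2$ and $a=1-b$. The S-estimator $(\widehat{\boldsymbol\beta}_0,\widehat\Gamma_n,\widehat C_n)$ minimizes $\det C$ over positive definite $C$, subject to
$$\frac1n\sum_{i=1}^nK\big(C^{-1/2}(\mathbf y_i-\boldsymbol\beta_0-\Gamma^\top\mathbf u_i)\big)\ge a .$$
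The constraint is active at the minimum, so this is the usual definition. For data in general position the asymptotic breakdown point is $b$.

**Definition 1.** A finite measure $P$ is *nondegenerate* if every hyperplane has mass less than $a$. An *S-solution* of such a measure on $\mathbb R^q$ is a pair $(\boldsymbol\mu,C)$ that minimizes $\det C$ subject to
$$\Psi_P(\boldsymbol\mu,C):=\int K\big(C^{-1/2}(\mathbf e-\boldsymbol\mu)\big)\,dP(\mathbf e)\ge a .$$
The class $\mathcal F_q$ consists of the nondegenerate distributions on $\mathbb R^q$ with finite second moments and a unique S-solution.

The map $\lambda\mapsto\Psi_P(\boldsymbol\mu,\lambda C)$ is continuous, and strictly increasing wherever its value is at least $a$. Hence a pair is an S-solution exactly when it has $\Psi_P=a$ and maximizes $\Psi_P$ among pairs with the same determinant.

Let $(\boldsymbol\mu,C)$ be an S-solution of $F$, put $\mathbf r=C^{-1/2}(\boldsymbol\epsilon-\boldsymbol\mu)$, and let $\psi$ be a positive multiple of $-\nabla K$. The first order conditions are
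$$EK(\mathbf r)=a,\qquad E\psi(\mathbf r)=\mathbf 0,\qquad E[\psi(\mathbf r)\mathbf r^\top]=\alpha I_q\quad\text{for some }\alpha>0. \tag{2.1}$$
Define
$$H=E[\nabla\psi(\mathbf r)],\qquad V=E[\psi(\mathbf r)\psi(\mathbf r)^\top],\qquad W_F=C^{1/2}H^{-1}VH^{-1}C^{1/2}. \tag{2.2}$$

It is well known that slope estimates tolerate asymmetric errors (see, e.g., Carroll and Welsh (1988)). We need the following version, which does not require the derivative of the scatter equations to be invertible.

**Proposition 1.** *Let $\mathbf u$ have a nondegenerate distribution with finite fourth moments and covariance matrix $\Sigma_{\mathbf u}$. If $F\in\mathcal F_q$ and $H$ is nonsingular, then $\sqrt n\,\mathrm{vec}(\widehat\Gamma_n-\Gamma)$ converges in distribution to $N(\mathbf 0,W_F\otimes\Sigma_{\mathbf u}^{-1})$.*

For LS the same holds with $\Sigma_F=\mathrm{Cov}(\boldsymbol\epsilon)$ in place of $W_F$.

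**Definition 2.** The *least efficiency* and the *generalized variance efficiency* at $F$ are
$$e_{\min}(F)=\min_{\mathbf v\ne\mathbf 0}\frac{\mathbf v^\top\Sigma_F\mathbf v}{\mathbf v^\top W_F\mathbf v},\qquad e_{\det}(F)=\Big(\frac{\det\Sigma_F}{\det W_F}\Big)^{1/q}.$$
Both are set to zero if $H$ is singular.

By the Kronecker structure, $e_{\min}$ is the smallest asymptotic relative efficiency over all linear combinations of the entries of $\Gamma$. At an elliptical $F$ both quantities equal the efficiency tabulated by Van Aelst and Willems (2005).

## 3. Efficiency

### 3.1. Linear combinations of the slopes

**Theorem 1.** *Take Tukey's biweight, $0<b\le1/2$ and $q\ge3$. For every $F\in\mathcal F_q$ the matrix $H$ is positive definite and*
$$e_{\min}(F)\ge(1-b)^2 .$$

In particular, the condition on $H$ in Proposition 1 is automatic. A Wald interval for any slope, based on a consistent variance estimate, is asymptotically at most $4/3$ times as long as the LS interval when $b=25\%$. It is at most twice as long when $b=50\%$.

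The next result shows that the constant cannot be raised, even by changing $\rho$.

**Theorem 2.** *Let $q\ge2$ and $0<b\le1/2$, and let $\rho$ be any function in the class of Section 2. Then*
$$\inf_{F\in\mathcal F_q}e_{\min}(F)\le(1-b)^2 ,$$
*even if $F$ is required to have a density.*

For $q\ge3$ we therefore have
$$\max_\rho\ \inf_{F\in\mathcal F_q}e_{\min}(F)=(1-b)^2,$$
and the biweight attains the maximum.

In the distributions behind Theorem 2, a fraction close to $b$ of the errors are gross in the last $q-1$ responses and almost zero in the first. The S-estimator discards these observations, although they are the most accurate ones for the first response. The same happens for an MM-estimator (Kudraszow and Maronna (2011)) that starts from this S-estimator and uses a smooth loss $\rho_1\le\rho$ equal to one outside a bounded interval. The proof shows that its matrix (2.2) is subject to the same ceiling, however high its efficiency at the normal model.

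### 3.2. Generalized variance

In the example just described, LS gains in one direction and loses heavily in the others. The next theorem shows that for large $q$ it cannot gain much overall. Put
$$\tau=(1-b)^{1/3},\qquad \xi_0=\frac{1-\tau}{\tau}\le2^{1/3}-1<0.26 .$$

**Theorem 3.** *Take Tukey's biweight, $0<b\le1/2$ and $q\ge3$. Then*
$$\min_{F\in\mathcal F_q}e_{\det}(F)=\Big(1-\frac{4\xi_0}{q}\Big)^2 .$$
*The minimum is attained at the uniform distribution on a sphere.*

At elliptical errors $e_{\min}=e_{\det}$, so there the bound applies to each slope separately. Table 3.1 compares the two guarantees with the efficiency at the normal model.

Table 3.1. Efficiency of the biweight S-estimator relative to LS. The normal values are from Van Aelst and Willems (2005).

| $b$ | | $q=3$ | $q=5$ | $q=10$ | $q=30$ | $q=50$ |
|---|---|---|---|---|---|---|
| 25% | normal errors | 0.951 | 0.976 | 0.990 | 0.997 | 0.998 |
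| | $\min e_{\det}$ | 0.750 | 0.845 | 0.921 | 0.973 | 0.984 |
| | $\inf e_{\min}$ | 9/16 | 9/16 | 9/16 | 9/16 | 9/16 |
| 50% | normal errors | 0.722 | 0.846 | 0.933 | 0.981 | 0.989 |
| | $\min e_{\det}$ | 0.427 | 0.627 | 0.803 | 0.932 | 0.959 |
| | $\inf e_{\min}$ | 1/4 | 1/4 | 1/4 | 1/4 | 1/4 |

## 4. Examples

In this section $\rho$ is the biweight.

### 4.1. Errors on a sphere

The uniqueness theorem of Davies (1987) needs a unimodal density, so it does not cover the extremal distribution in Theorem 3. Ellipsoids that fit only part of the sphere have to be excluded directly.

**Proposition 2.** *Let $q\ge3$ and $0<b\le1/2$. The uniform distribution on the sphere with center $\mathbf 0$ and radius $\sqrt{1-\tau}$ has the unique S-solution $(\mathbf 0,I_q)$.*

At this distribution $H=\tau^2(1-4\xi_0/q)I_q$ and $V=\tau^4\Sigma_F$, which gives equality in Theorem 3.

### 4.2. One or two responses

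The condition $q\ge3$ in Theorem 1 cannot be dropped.

**Theorem 4.** *(i) If $q=2$ and $0<b\le1/2$, then*
$$\tfrac19(1-b)^2\le\inf_{F\in\mathcal F_2}e_{\min}(F)<(1-b)^2 .$$
*(ii) If $q=1$ and $b=1/2$, then $e_{\min}(F)$ takes arbitrarily small positive values on $\mathcal F_1$.*

The example for (i) consists of four points and a distant cloud. The example for (ii) approaches three equally spaced atoms with masses $2/7$, $3/7$ and $2/7$.

## 5. Remarks

The lower bounds are inequalities for the matrices in (2.2). They hold at every S-solution, unique or not, and Theorem 1 even holds at every solution of (2.1). Uniqueness serves only to identify $W_F$ as an asymptotic variance.

The results concern slopes, with $p$ and $q$ fixed and errors independent of the predictors. They do not cover the intercept or bad leverage points. Theorem 2 is a limit for S- and MM-estimators, and does not apply to methods that estimate the score function of $F$. For $q=2$ we have not found the exact infimum for the biweight, nor decided whether another $\rho$ attains $(1-b)^2$.

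## Appendix

We write $\preceq$ for the Loewner order. By affine equivariance, an S-solution may be taken to be $(\mathbf 0,I)$.

### A.1. Proof of Proposition 1

**Lemma 1.** *For a nondegenerate $P$ there is an $\eta\in(0,a)$ such that every slab of half-width at most $\eta$ has mass less than $a-\eta$. The ellipsoids with mass at least $a-\eta$ and volume below a given bound all lie in one bounded set.*

**Proof.** Otherwise there are slabs with widths tending to zero and masses at least $a-o(1)$. By tightness they meet a fixed ball, so a subsequence converges to a hyperplane of mass at least $a$. This is a contradiction. The ellipsoids in question therefore have all semi-axes larger than $\eta$, and hence have bounded diameter. They also meet a fixed ball. ∎

By equivariance, assume that the true coefficients vanish and that $E\mathbf u=\mathbf 0$. Write $(\boldsymbol\mu,G,C)$ for a candidate intercept, slope and scatter.

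For $\lambda>1$ we have $\Psi_F(\mathbf 0,\lambda I)>a$. So almost surely $(\mathbf 0,0,\lambda I)$ is feasible for large $n$, and only candidates with $\det C\le\lambda^q$ matter.

By independence, the law of $(\mathbf u,\boldsymbol\epsilon)$ is nondegenerate. Take a feasible candidate and a unit eigenvector $\mathbf v$ of $C$ with eigenvalue $\ell$. The slab $|\mathbf v^\top(\boldsymbol\epsilon-\boldsymbol\mu-G^\top\mathbf u)|\le\sqrt\ell$ has empirical mass at least $a$. Slabs form a Glivenko–Cantelli class, so for large $n$ Lemma 1 gives $\ell\ge\eta^2(1+\|G\mathbf v\|^2)$. Together with the bound on $\det C$, this bounds $C$, $C^{-1}$ and $G$. Tightness then bounds $\boldsymbol\mu$. Thus the estimator eventually exists and stays in a compact set.

By the uniform law of large numbers, any limit point satisfies $\det C\le1$ and $E\Psi_F(\boldsymbol\mu+G^\top\mathbf u,C)\ge a$. On $\{\det C\le1\}$ we have $\Psi_F\le a$, with equality only at $(\mathbf 0,I)$. Hence the limit point is $(\mathbf 0,0,I)$, and the estimator is consistent.

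The estimator is a zero of the sample mean of
$$\mathbf u\,\psi\big(C^{-1/2}(\boldsymbol\epsilon-\boldsymbol\mu-G^\top\mathbf u)\big)^\top .$$
The function $\psi$ is continuously differentiable with compact support. Near $(\mathbf 0,0,I)$ the displayed functions are therefore Lipschitz in the parameter, with a square integrable constant of order $1+\|\mathbf u\|^2$. So they form a Donsker class, and their empirical process is asymptotically equicontinuous (van der Vaart (1998, Example 19.7 and Lemma 19.24)).

Their expectation vanishes at $G=0$ for *all* $(\boldsymbol\mu,C)$, and its derivative in $G$ is jointly continuous. It therefore equals $-\Sigma_{\mathbf u}GH+o(\|G\|)$ as the parameter tends to $(\mathbf 0,0,I)$. Consequently
$$\sqrt n\,\widehat\Gamma_n=\Sigma_{\mathbf u}^{-1}\,n^{-1/2}\sum_i\mathbf u_i\psi(\boldsymbol\epsilon_i)^\top H^{-1}+o_P(1),$$
and the central limit theorem completes the proof. ∎

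### A.2. Moment relations for the biweight

Put $t=(1-\|\mathbf r\|^2)_+$, $\psi(\mathbf r)=t^2\mathbf r$, $S=\mathrm{Cov}(\mathbf r)$ and $\delta=\alpha/a$. Equations (2.1) read
$$Et^3=a,\qquad E[t^2\mathbf r]=\mathbf 0,\qquad E[t^2\mathbf r\mathbf r^\top]=\alpha I .$$
Taking the trace gives $Et^2=a+q\alpha$, so
$$H=(a+q\alpha)I-4E[t\,\mathbf r\mathbf r^\top],\qquad V=E[t^4\mathbf r\mathbf r^\top].$$
By Jensen's inequality $Et^2\le\tau^2$. Hence
$$q\alpha\le\tau^2(1-\tau),\qquad q\delta\le\xi_0 . \tag{A.1}$$

For a unit vector $\mathbf w$, let $E_{\mathbf w}$ denote expectation under the probability measure $\alpha^{-1}t^2(\mathbf w^\top\mathbf r)^2dF$. This measure lives on $\{0<t<1\}$, where we set $\xi=(1-t)/t$. Then
$$\frac{\mathbf w^\top H\mathbf w}{a}=1+(q-4)\delta-4\delta E_{\mathbf w}\xi,\qquad \frac{\mathbf w^\top V\mathbf w}{\alpha}=E_{\mathbf w}(1+\xi)^{-2}. \tag{A.2}$$

On $\{t>0\}$ we have $(\mathbf w^\top\mathbf r)^2\le1-t$. This gives $\alpha E_{\mathbf w}\xi^{-1}\le Et^3$ and
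$$\alpha E_{\mathbf w}[\xi(3+\xi)]\le E[(1-t)^2(1+2t)]=1-a-3q\alpha .$$
Since $1-a\le a$, it follows that
$$E_{\mathbf w}\xi^{-1}\le\frac1\delta,\qquad E_{\mathbf w}[\xi(3+\xi)]\le\frac1\delta-3q . \tag{A.3}$$

We need two bounds on $S$. For $z=\mathbf w^\top\mathbf r$ we have $Ez=E[(1-t^2)z]$, and also $E(1-t^2)\le1-a\le1/2$. By Cauchy–Schwarz, $(Ez)^2\le\frac12E[(1-t^2)z^2]$. Hence $\mathrm{Var}(z)\ge\alpha+\frac12E[(1-t^2)z^2]$, and so
$$S/\alpha\succeq I+Z/2,\qquad Z:=\alpha^{-1}E[(1-t^2)\mathbf r\mathbf r^\top;\,t>0]. \tag{A.4}$$
Here $\mathbf w^\top Z\mathbf w=E_{\mathbf w}[\xi(2+\xi)]$.

Next, the joint covariance matrix of $\psi(\mathbf r)$ and $\mathbf r$ has blocks $V$, $\alpha I$ and $S$. Its Schur complement is positive semidefinite, which gives
$$\alpha S^{-1}\preceq V/\alpha . \tag{A.5}$$

### A.3. Proof of Theorem 1

**Lemma 2.** *Let $N(\xi)=7\xi(2+\xi)+1/\xi$. For $\xi>0$ and $0\le\delta\le1/11$,*
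$$Q(\xi,\delta):=\tfrac32\{1-(1+\xi)^{-2}\}-4\delta(1+2\xi)+2\delta^2N(\xi)\ge0 .$$

**Proof.** As a quadratic in $\delta$, $Q$ is smallest at $\delta^*=(1+2\xi)/N(\xi)$. Its minimum has the sign of
$$3(2+\xi)\{1+7\xi^2(2+\xi)\}-4(1+\xi)^2(1+2\xi)^2=2-21\xi+32\xi^2+36\xi^3+5\xi^4 .$$
For $\xi\le1/9$ this is at least $2-21\xi+32\xi^2\ge5/81$. For $\xi\ge2/5$ it is at least $2-21\xi+46\xi^2\ge0.96$.

On $[1/9,2/5]$ the convex function $N$ is below 11, because it is so at both endpoints. There $\delta^*>1/11$, and thus $Q(\xi,\delta)\ge Q(\xi,1/11)$. Using $2/\xi\ge32-128\xi$ we get
$$Q(\xi,1/11)\ge\tfrac32\{1-(1+\xi)^{-2}\}-\frac{12+188\xi}{121}.$$
The right side is concave and exceeds $0.01$ at both endpoints. ∎

Let $q\ge3$. By (A.1), $\delta<1/11$. By (A.3), $0\preceq Z\preceq(1/\delta-9)I$. Therefore (A.4) yields
$$\alpha S^{-1}\preceq I-Z(2I+Z)^{-1}\preceq I-\frac{\delta}{1-7\delta}Z\preceq I-28\delta^2Z,$$
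where the last step uses $7\delta(1-7\delta)\le1/4$. Averaging this bound with (A.5) and adding $V/\alpha$ gives
$$V/\alpha+\alpha S^{-1}\preceq\tfrac32V/\alpha+\tfrac12I-14\delta^2Z .$$

Now use (A.2) with $q-4\ge-1$. For every unit vector $\mathbf w$,
$$
\begin{aligned}
\mathbf w^\top\Big(\frac{2H}a-\frac V\alpha-\alpha S^{-1}\Big)\mathbf w
&\ge E_{\mathbf w}\Big[\tfrac32\{1-(1+\xi)^{-2}\}-2\delta-8\delta\xi+14\delta^2\xi(2+\xi)\Big]\\
&=E_{\mathbf w}Q(\xi,\delta)+2\delta\,(1-\delta E_{\mathbf w}\xi^{-1}).
\end{aligned}
$$
Both terms are nonnegative, by Lemma 2 and (A.3). So $2H/a\succeq V/\alpha+\alpha S^{-1}$, and in particular $H$ is positive definite.

Finally, expanding $(H/a-\alpha S^{-1})(S/\alpha)(H/a-\alpha S^{-1})\succeq0$ gives
$$\frac{HSH}{a^2\alpha}\succeq\frac{2H}a-\alpha S^{-1}\succeq\frac V\alpha .$$
Thus $H^{-1}VH^{-1}\preceq S/a^2$. ∎

### A.4. Proof of Theorem 2

**Lemma 3.** *Let $q\ge2$. Let $P$ be nondegenerate, with total mass $\pi<1$, finite second moments and a unique S-solution. Put $F_R=P+(1-\pi)U_R$, where $U_R$ is uniform on the box $[-R^{-1/2},R^{-1/2}]\times[R,2R]^{q-1}$. Given $v_0>0$, the following hold for large $R$.*

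*(a) Every ellipsoid with volume at most $v_0$ and $F_R$-mass at least $a$ misses the box.*

*(b) $F_R\in\mathcal F_q$. Its S-solution is that of $P$, and $H$ and $V$ are the corresponding integrals with respect to $P$.*

*(c) $(\Sigma_{F_R})_{11}\le\int e_1^2\,dP(\mathbf e)+1/R$.*

**Proof.** The volume of the box tends to infinity, so the ellipsoids in (a) have $P$-mass at least $a-o(1)$, uniformly. By Lemma 1 they lie in a fixed bounded set, which proves (a). It follows that, among pairs whose determinant is at most that of the S-solution of $P$, the same pairs are feasible for $P$ and for $F_R$. This gives (b). Part (c) is immediate. ∎

Take $P=\pi N(\mathbf 0,I)$ with $a<\pi<1$. Its S-problem is that of the standard normal distribution at level $a/\pi\in(0,1)$. By Davies (1987, Theorem 1), this problem has a unique solution, of the form $(\mathbf 0,\lambda I)$. So Lemma 3 applies.

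In the original coordinates the score is $\phi(\mathbf e)=\psi(\mathbf e/\sqrt\lambda)$. Let $\mathbf z\sim N(\mathbf 0,I)$. Then
$$W_{F_R}=D^{-1}\,\pi E[\phi(\mathbf z)\phi(\mathbf z)^\top]\,D^{-\top},\qquad D=\pi E\nabla\phi(\mathbf z)=\pi E[\phi(\mathbf z)\mathbf z^\top],$$
where the last equality is integration by parts. By Cauchy–Schwarz, $E[\phi\phi^\top]\succeq DD^\top/\pi^2$, so $W_{F_R}\succeq I/\pi$. The first coordinate now gives
$$e_{\min}(F_R)\le\pi(\pi+1/R).$$
Let $R\to\infty$ and then $\pi\downarrow a$. ∎

For an MM-estimator, the population solution has the same determinant as the S-solution, and its expected $\rho_1$-loss is at most $b$. Its score $\phi$ is thus supported on an ellipsoid of bounded volume and mass at least $a$. Lemma 3(a) applies, and the computation above holds unchanged whenever $D$ is invertible.

### A.5. Proof of Theorem 3

Attainment follows from Proposition 2, so we prove the lower bound.

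*Step 1: reduction.* Let $C_1=qS/(1-\tau)$. The squared $C_1$-distance from $\mathbf r$ to $E\mathbf r$ has mean $1-\tau$. Since $x\mapsto(1-x)_+^3$ is convex, the pair $(E\mathbf r,C_1)$ is feasible. So $\det C_1\ge1$, that is, $(\det S)^{1/q}\ge(1-\tau)/q$. Also
$$(\det V)^{1/q}\le\mathrm{tr}(V)/q=E[t^4(1-t)]/q .$$
Put $h(t)=t^2-4t(1-t)/q$ and $h_0=h(\tau)=\tau^2(1-4\xi_0/q)$. It now suffices to show that
$$\Delta:=\frac{(\det H)^{2/q}}{h_0^2}-\frac{E[t^4(1-t)]}{\tau^4(1-\tau)}\ge0 .$$

*Step 2: the eigenvalues of $H$ are comparable.* Let $h_1,\dots,h_q>0$ be these eigenvalues, with orthonormal eigenvectors $\mathbf w_j$. Their mean is $\bar h=Eh(t)$. Put $x_j=E_{\mathbf w_j}\xi$ and $L=1/\delta+q-4$. By (A.2), $h_j=\alpha(L-4x_j)$, and hence $\bar h\le\alpha(L-4x_j/q)$. By (A.3) and Jensen's inequality,
$$L\ge x_j^2+3x_j+4(q-1)\ge(3+4\sqrt{q-1})\,x_j .$$
Therefore, for $q\ge3$,
$$5h_j-3\bar h\ge\alpha x_j\big(8\sqrt{q-1}-14+12/q\big)\ge0 .$$

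The function $(x-1-\log x)/(x-1)^2$ is decreasing, and it is below $0.7$ at $x=3/5$. Apply this to $x=h_j/\bar h$. With $\sigma^2=q^{-1}\sum_j(h_j-\bar h)^2$, we obtain
$$(\det H)^{2/q}\ge\bar h^2\exp(-1.4\,\sigma^2/\bar h^2)\ge\bar h^2-1.4\,\sigma^2\ge2h_0\bar h-h_0^2-1.4\,\sigma^2. \tag{A.6}$$

*Step 3: a bound on $\sigma^2$.* Put $s=t/\tau$, $z_j=\mathbf w_j^\top\mathbf r$ and $\kappa=4\tau/(qh_0)$. Since $E[tsz_j^2]=\alpha/\tau$, the eigenvalue $h_j$ differs from $-4E[t(1-s)z_j^2]$ by a constant that does not depend on $j$. By Cauchy–Schwarz,
$$\big(E[t(1-s)z_j^2]\big)^2\le\alpha E[(1-s)^2z_j^2;\,t>0].$$
Summing over $j$ and using (A.1) gives
$$\sigma^2/h_0^2\le\kappa^2(1-\tau)\,E[(1-s)^2(1-\tau s)]. \tag{A.7}$$

*Step 4: a scalar inequality.* We have
$$\frac{h(t)}{h_0}=(1+\kappa)s^2-\kappa s,\qquad\frac{t^4(1-t)}{\tau^4(1-\tau)}=s^4+\frac{s^4(1-s)}{\xi_0}.$$
Direct expansion shows that
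$$\frac{2h(t)}{h_0}-1-\frac{t^4(1-t)}{\tau^4(1-\tau)}=\frac{2\kappa+1/\xi_0}3(s^3-1)+(1-s)^2\Big\{A(s)+\frac{2\kappa}3(1-s)\Big\},$$
where
$$A(s)=\frac{3s^3+3s^2+2s+1}{3\xi_0}-(1+s)^2 .$$
Since $Es^3=1$, (A.6) and (A.7) give $\Delta\ge E[(1-s)^2\{A(s)+B(s)\}]$, with
$$B(s)=\tfrac23\kappa(1-s)-1.4\,\kappa^2(1-\tau)(1-\tau s).$$

From $\xi_0<0.26$ and $q\ge3$ we get
$$A(s)\ge3s^3+2s^2+0.28(1+2s),\qquad\kappa=\frac{4(1+\xi_0)}{q-4\xi_0}<2.58,\qquad\kappa(1-\tau)=\frac{4\xi_0}{q-4\xi_0}<0.531 .$$
For $0\le s\le1$, write $1-\tau s=(1-s)+(1-\tau)s$. This gives $B(s)\ge-0.2(1-s)-0.4s$. For $1<s\le1/\tau=1+\xi_0$, we have $B(s)\ge-0.85$ and $A(s)\ge5$. In both cases $A+B>0$, so $\Delta\ge0$. ∎

### A.6. Proof of Proposition 2

Let $\boldsymbol\theta$ be uniform on the unit sphere. Put $x_0=\sqrt{1-\tau}$ and $\gamma=6\xi_0<1.56$. For positive definite $A$ with $\det A=1$, we must show that
$$\Psi:=EK(x_0A\boldsymbol\theta-\mathbf m)\le a,$$
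with equality only for $A=I$ and $\mathbf m=\mathbf 0$. We use two classical facts. First, $E\|A\boldsymbol\theta\|^{-q}=1$. Second, the projection of $\boldsymbol\theta$ on a subspace of dimension $q-2$ is uniform on the unit ball of that subspace.

*Case 1: $\gamma<q-2$.* The function $x^\gamma(1-x^2)_+^3$ on $[0,\infty)$ has its only maximum at $x_0$. So $K(\mathbf z)\le a(x_0/\|\mathbf z\|)^\gamma$, with equality only if $\|\mathbf z\|=x_0$.

Let $\Pi$ be a $(q-2)\times q$ standard Gaussian matrix. Because $\gamma<q-2$, $\|\mathbf z\|^{-\gamma}$ is a constant multiple of $E\|\Pi\mathbf z\|^{-\gamma}$. Given $\Pi$, the vector $\Pi A\boldsymbol\theta$ is uniform on a centered solid ellipsoid. Its probability of falling in a ball of given radius is therefore largest when the ball is centered (Anderson (1955)). Hence
$$\Psi\le aE\|A\boldsymbol\theta-\mathbf m/x_0\|^{-\gamma}\le aE\|A\boldsymbol\theta\|^{-\gamma}\le a\big(E\|A\boldsymbol\theta\|^{-q}\big)^{\gamma/q}=a .$$
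Equality forces $\|A\boldsymbol\theta-\mathbf m/x_0\|=1$ on the whole sphere, so $A=I$ and $\mathbf m=\mathbf 0$.

*Case 2: $q=3$ and $1\le\gamma<1.56$.* Let $J(x)=x(1-x^2)_+^3$, and let $\mathbf v$ be an independent copy of $\boldsymbol\theta$. One-dimensional projections are now uniform, so $K(\mathbf z)=EJ'(\mathbf v^\top\mathbf z)$. Integrating first over $\boldsymbol\theta$ gives
$$\Psi=E\,\frac{J(\lambda+d)+J(\lambda-d)}{2\lambda},\qquad\lambda=x_0s,\quad s=\|A\mathbf v\|,\quad d=|\mathbf v^\top\mathbf m| .$$

The tangent to $J$ at $x_0$ is the nonincreasing function $T(x)=a\{\gamma x_0-(\gamma-1)x\}$. Here $x_0^2=\gamma/(6+\gamma)\in[1/7,3/7)$. Also $T(1)>0$, because $1-1/\gamma<0.36<x_0$. The function $J$ is nonpositive on $(-\infty,0]$, strictly concave on $[0,\sqrt{3/7}]$ and convex on $[\sqrt{3/7},1]$. Hence $J\le T$ on $(-\infty,1]$, with equality only at $x_0$.

If $\lambda+d\le1$, the integrand is therefore at most
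$$T(\lambda)/\lambda=a\{1+\gamma(s^{-1}-1)\}\le a\{1+\tfrac\gamma3(s^{-3}-1)\}. \tag{A.8}$$
If $\lambda+d>1$, it is at most $T(0)/(2\lambda)=a\gamma/(2s)$. This is strictly below the right side of (A.8), since
$$(1-\gamma/3)s+(\gamma/3)s^{-2}>0.3\gamma(s+s^{-2})>\gamma/2 .$$
As $Es^{-3}=1$, we obtain $\Psi\le a$. Equality requires $s=1$ and $d=0$ for almost all $\mathbf v$. ∎

### A.7. Proof of Theorem 4

*(i) Lower bound.* Let $q=2$ and $x=E_{\mathbf w}\xi$. By (A.3), $1/\delta\ge x^2+3x+6$. So (A.2) gives
$$\frac{\mathbf w^\top H\mathbf w}a\ge1-\frac{2+4x}{x^2+3x+6}\ge\frac13 .$$
Since $V\preceq\alpha I\preceq S$, it follows that $H^{-1}VH^{-1}\preceq9S/a^2$.

*(i) Upper bound.* For small $\omega>0$ put $\xi=\omega/(1-\omega)$ and $\alpha=a/(1/\xi+7/2)$. Let $P$ give mass $m_1/2$ to each of $(\pm\sqrt\omega,0)$ and mass $m_2/2$ to each of $(0,\pm\sqrt{2/9})$, where
$$m_1(1-\omega)^2\omega=m_2(7/9)^2(2/9)=\alpha .$$
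Then (2.1) holds at $(\mathbf 0,I)$, with integrals taken with respect to $P$. Moreover $m_2=O(\omega)$ and $a-m_1=\alpha(1/2-3\xi-\xi^2)$. So for small $\omega$, $P$ is nondegenerate and has total mass less than one.

We claim that $(\mathbf 0,I)$ is its unique S-solution for small $\omega$. Write a competitor as $(\sqrt\omega\,\mathbf m,M^{-1})$ with $\det M=1$, and put $g_\omega=(\Psi_P-m_1)/\alpha$. If $\Psi_P\ge a$, the first two atoms have average $\rho$-loss at most $m_2/m_1=O(\omega)$. Since $1-K(\mathbf z)\ge\min(1,\|\mathbf z\|^2)$, this forces $M_{11}+\mathbf m^\top M\mathbf m=O(1)$.

On any set where this quantity is bounded, $g_\omega$ converges uniformly as $\omega\to0$. Using $M_{11}=(1+M_{12}^2)/M_{22}$, the limit is
$$g=f(M_{22})-\frac{3M_{12}^2}{M_{22}}-3\,\mathbf m^\top M\mathbf m,\qquad f(\lambda)=-\frac3\lambda+\frac72\Big(\frac{9-2\lambda}7\Big)_+^3 .$$
The function $f$ increases to $f(1)=1/2$, decreases on $[1,7/2]$, and then increases to $0$. Feasible competitors have $g_\omega\ge1/2-o(1)$, so they satisfy $(\mathbf m,M)\to(\mathbf 0,I)$.

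Near this point $g_\omega\to g$ together with two derivatives, in the coordinates $(\mathbf m,M_{12},M_{22})$. The Hessian of $g$ at the point is negative definite, since $f''(1)=-30/7$. Thus for small $\omega$, $g_\omega$ is strictly concave on a fixed ball around its stationary point $(\mathbf 0,I)$. This proves the claim.

Now apply Lemma 3. The matrices $H$ and $V$ are diagonal, with $V_{11}=(1+\xi)^{-4}m_1\omega$. By (A.2), $H_{11}/a=1-2\delta-4\delta\xi$, where $\delta=\xi/(1+7\xi/2)$. The first coordinate gives
$$\limsup_{R\to\infty}\sqrt{e_{\min}(F_R)}\le H_{11}(1+\xi)^2=a\Big(1-\frac{13\xi^3+8\xi^4}{2+7\xi}\Big)<a .$$

*(ii)* For $t\le1/2$ close to $1/2$, put $x=\sqrt{1-t}$ and $m=1/\{2(1-t^3)\}$. Let $F$ have mass $1-m$ at $0$ and mass $m/2$ at each of $\pm x$. Then $F$ is nondegenerate, $\Psi_F(0,1)=1/2$, and
$$H=\frac{(1-t)(1-2t)}{2(1+t+t^2)}\ge0 .$$

For $|\mu|\le1-x$,
$$\Psi_F(\mu,1)=\tfrac12-3H\mu^2+(3-15mx^2)\mu^4-\mu^6 .$$
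Since $mx^2$ is close to $2/7$, this is less than $1/2$ unless $\mu=0$. This range includes $|\mu|\le1/4$.

Next take $t=1/2$ and $1-x\le\mu\le1$. With $d=\mu-x/2$,
$$K(\mu)+K(x-\mu)=2\big\{(7/8)^3-\tfrac{63}{64}d^2+\tfrac98d^4-d^6\big\}\le2(7/8)^3 .$$
Hence
$$7\Psi_F(\mu,1)=3K(\mu)+2K(x-\mu)\le K(0.29)+4(7/8)^3<3.45 .$$
For $\mu>1$ we have $\Psi_F(\mu,1)\le2/7$. By symmetry, $\sup_{|\mu|\ge1/4}\Psi_F(\mu,1)<1/2$ at $t=1/2$, and by continuity the same holds for nearby $t$.

So $(0,1)$ is the unique S-solution for $t$ slightly below $1/2$. There $e_{\min}(F)=H^2/t^4$, which is positive and tends to zero as $t\uparrow1/2$. ∎
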